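# Locally Private Tests for the Rank of a Contingency Table: Sample Size and Rounds of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two categorical variables are independent exactly when their table of probabilities has rank one. We study the null hypothesis that the rank is at most $R$, under pure $\epsilon$-local differential privacy with $\epsilon\le1$. The alternatives are at Euclidean distance at least $\delta$ from every matrix of rank at most $R$. We give a $t$-round test with $\tilde O((R+R^2/t^2)/(\epsilon\delta)^2)$ users. Conversely, let $R$ be large, let the table have at least $4R$ rows and columns, and let $\delta\le R^{-1}(t\log R)^{-C}$ for an absolute constant $C$. Then every $t$-round test needs $R^2/((t\log R)^{C}\epsilon^2\delta^2)$ users, and every test, however interactive, needs $\tilde\Omega(R/(\epsilon\delta)^2)$. For small separations, the optimal sample size is therefore, up to logarithms, quadratic in $R$ with polylogarithmically many rounds and linear in $R$ with unrestricted interaction. Attaining the linear rate takes polynomially many rounds.

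## 1 Introduction

Much of the analysis of categorical data consists of testing whether a contingency table fits a model. When the records are sensitive and no curator is trusted, each individual can randomize her record before sending it. This is the local model of differential privacy.

Gaboardi and Rogers (2017) designed chi-square tests of goodness of fit and independence in this model. They fix a randomizer, collect one report per person, and adjust the statistic for the noise. They also proposed extending this framework to other composite null hypotheses. Later work supported collecting the data in one round: for their two problems, one round with shared randomness attains the optimal worst-case sample size among sequentially interactive protocols.

We show that this fails for the classical family of models that contains independence. Independence says that the table has rank one. The canonical correlation models say that it has rank at most $R$ (Goodman, 1985; Gilula and Haberman, 1986). The same constraint holds whenever a latent variable with $R$ values explains the association. We test it against tables whose singular values beyond the $R$th have Euclidean norm at least $\delta$. Without privacy, $O(1/\delta^2)$ records suffice for every $R$.

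We prove three results for pure $\epsilon$-local privacy with $\epsilon\le1$. The lower bounds assume that $R$ is large and that the table has at least $4R$ rows and columns.

1. The test `LocalRank` uses $t$ rounds and $\tilde O((R+R^2/t^2)/(\epsilon\delta)^2)$ users, each of whom sends one bit (Theorem 5.5).
2. If $\delta\le R^{-1}(\log R)^{-C}$, every test needs $\tilde\Omega(R/(\epsilon\delta)^2)$ users (Theorem 6.2 and Corollary 6.8).
3. If $\delta\le R^{-1}(t\log R)^{-C}$, every $t$-round test needs $R^2/((t\log R)^C\epsilon^2\delta^2)$ users (Theorem 6.7 and Corollary 6.8).

Both lower bounds allow shared randomness and repeated questioning of the same user. The powers of $t$ in the first and third results do not match, and we have not tried to make $C$ small.

The separation also holds in $\ell_1$ distance. Take a $d\times d$ table, $R=\lfloor d/4\rfloor$, and separation $\gamma\le 1/d$. With polylogarithmically many rounds the test needs $\tilde\Theta(d^4/(\epsilon\gamma)^2)$ users, as many as it takes to learn the whole table. With $\sqrt d$ rounds it needs $\tilde\Theta(d^3/(\epsilon\gamma)^2)$, and $d^{\Omega(1)}$ rounds are necessary for this. To our knowledge, no classical hypothesis test was known to need polynomially many rounds to reach its optimal locally private sample size.

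The main difficulty is the third result. Each round may ask arbitrary questions about the table, and the protocol may acquire a nearly quadratic amount of information in total. We show that after $t$ such rounds on a chain of Gaussian matrices, every product of $2t+1$ consecutive posterior means is small. A coupling then shows that a vector sent along the chain forgets where it started.

## 2 Related Works

Locally private testing of categorical data was studied by Gaboardi and Rogers (2017) and Sheffet (2018). The closest result to ours is that of Acharya et al. (2021), who found the optimal one-round sample size for independence, the case $R=1$. Amin et al. (2020), Berrett and Butucea (2020) and Acharya et al. (2022) proved sequentially interactive lower bounds for uniformity testing that match the one-round rate with shared randomness.

Interaction helps with other tasks. Kasiviswanathan et al. (2011) separate one round from two for a learning problem, and Ghazi et al. (2023) separate one round from three for quadratic forms. Gopi et al. (2020) use $O(\log\log k)$ rounds to select among $k$ distributions. Joseph et al. (2020) separate every two consecutive numbers of sequential rounds, using pointer chasing problems.

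Our test counts eigenvalues with a polynomial filter and random probe vectors, as in Di Napoli et al. (2016). Braverman et al. (2022) analyze such methods with inexact products. The gain under local privacy arises because users can multiply by a known vector before adding noise.

For general linear measurements of a matrix, Balcan et al. (2019) prove a quadratic lower bound for non-adaptive rank testing with a different notion of distance. Kacham and Woodruff (2023) prove a nearly logarithmic round lower bound for low-rank recovery. Our chain is a continuous analogue of pointer chasing (Nisan and Wigderson, 1993), and our reduction to one starting vector follows the hybrid argument of Assadi and Vishvajeet (2021). The coupling is a form of reflection coupling (Lindvall and Rogers, 1986). Theorem 6.2 uses moment matching, which Issartel (2026) developed for non-interactive local privacy.

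## 3 Preliminaries

There are $n$ users, with records drawn independently from a distribution $\mathbf p$ on $[r]\times[c]$. We view $\mathbf p$ as a matrix, and we assume $0<\epsilon\le1$ throughout.

**Definition 3.1.** In each round of a *$t$-round protocol*, the analyst assigns a randomizer, possibly trivial, to each user. The assignment may depend on public randomness and on all earlier rounds. The users apply their randomizers to their records and answer simultaneously. The protocol is *$\epsilon$-LDP* if, for every user and every partial transcript, the product of the densities of her answers changes by a factor of at most $e^\epsilon$ when her record changes.

This includes the pure-privacy definition used by Gaboardi and Rogers, in which the privacy parameters of a user's randomizers sum to at most $\epsilon$.

Our test uses only randomized response. Put $\alpha_\epsilon=(e^\epsilon-1)/(e^\epsilon+1)\ge\epsilon/3$. For $\omega\in[-B,B]$, let $\mathrm{RR}_B(\omega)$ take the values $\pm B/\alpha_\epsilon$ with mean $\omega$. This randomizer is $\epsilon$-differentially private.

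We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The operator, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letter $C$ denotes an absolute constant that may change between occurrences, and tildes hide powers of $\log(rc)$. We use the following standard facts (Vershynin, 2018; Tropp, 2011).

- **(F1)** Let $g$ be Gaussian with covariance at most $\varsigma^2I$, and let $F$ be 1-Lipschitz. Then $F(g)$ deviates from its mean, or its median, by $\varsigma x$ or more in a given direction with probability at most $e^{-x^2/2}$.
- **(F2)** The singular values of a standard Gaussian $b\times h$ matrix, $h\le b$, lie within $\sqrt h+x$ of $\sqrt b$, except with probability $2e^{-x^2/2}$.
- **(F3)** For a standard Gaussian matrix $G$, $\mathbb E\|YGZ\|\le\|Y\|_F\|Z\|+\|Y\|\|Z\|_F$.
- **(F4)** A sum of martingale differences bounded by $K$, with total conditional variance at most $V$, exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2V+Kx))$. For $a\times a$ matrices the same holds in operator norm with prefactor $2a$, where $V$ bounds both matrix variances.

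**Theorem 3.2** (Cohen et al., 2015). *There is an integer $C_1$ with the following property. Let $S$ have $a=C_1R$ rows and independent uniform entries $\pm a^{-1/2}$. For any fixed matrix $Y$, with probability at least $0.99$, every orthogonal projection $P$ of rank at most $R$ satisfies $\|SY(I-P)\|_F\ge\frac12\|Y(I-P)\|_F$.*

## 4 Hypothesis Tests for the Rank of a Table

For $1\le R<\min(r,c)$, define
$$\mathrm{res}_R(Y)=\min_{\mathrm{rank}\,Z\le R}\|Y-Z\|_F=\Big(\sum_{j>R}\sigma_j(Y)^2\Big)^{1/2},\qquad \mathrm{dist}_R(Y)=\min_{\mathrm{rank}\,Z\le R}\|Y-Z\|_1 .$$
Both minima are over all real matrices. We test
$$\mathrm H_0:\ \mathrm{rank}\,\mathbf p\le R\qquad\text{against}\qquad \mathrm H_1:\ \mathrm{res}_R(\mathbf p)\ge\delta .$$
The Euclidean norm is also the scale on which Gaboardi and Rogers compare noncentrality parameters. We also consider the alternative $\mathrm{dist}_R(\mathbf p)\ge\gamma$, which implies $\mathrm H_1$ with $\delta=\gamma/\sqrt{rc}$.

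A test *succeeds* if its Type I and Type II errors are at most $1/10$ for all tables in the respective hypotheses. A majority vote of $O(\log(1/\alpha))$ parallel copies lowers both errors to $\alpha$ without adding rounds.

The singular values of $\mathbf p$ sum to at most $1$, so $\mathrm{res}_R(\mathbf p)^2\le1/R$. We therefore assume $\delta\le R^{-1/2}$.

## 5 Local Private Tests for the Rank

### 5.1 Test with One Round

Let $a=C_1R$. Draw public independent matrices $S\in\mathbb R^{a\times r}$ and $S'\in\mathbb R^{a\times c}$ as in Theorem 3.2, and put
$$M=S\mathbf pS'^\top,\qquad \tau_h=\frac{\delta}{4\sqrt{h\log_2(2a)}} .$$

**Lemma 5.1.** *Under $\mathrm H_0$, $M$ has rank at most $R$. Under $\mathrm H_1$, with probability at least $0.98$, some power of two $h\le a-R$ satisfies $\sigma_{R+h}(M)\ge\tau_h$.*

*Proof.* The first claim is clear. Two applications of Theorem 3.2 give $\mathrm{res}_R(M)\ge\delta/4$. Moreover $\mathrm{res}_R(M)^2\le\sum_hh\,\sigma_{R+h}(M)^2$, where the sum is over at most $\log_2(2a)$ powers of two. ∎

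> **Algorithm 1: `LocalSketch`$(\nu)$**
>
> 1. Give each of $\lceil Ca\log(2a)/(\epsilon\nu)^2\rceil$ users a uniform pair $(i,j)\in[a]^2$.
> 2. A user with record $(x,y)$ reports $z=\mathrm{RR}_1(aS_{ix}S'_{jy})$.
> 3. Output the average $\hat M$ of the matrices $az\,e_ie_j^\top$.

**Lemma 5.2.** *If $\nu\le1$, then $\|\hat M-M\|\le\nu$ with probability at least $0.99$.*

*Proof.* Each summand has mean $M$ and norm $a/\alpha_\epsilon$. Both of its second moment matrices equal $(a/\alpha_\epsilon^2)I$. Apply (F4). ∎

Taking $\nu=\tau_a/3$ and rejecting when $\sigma_{R+1}(\hat M)>\nu$ gives a one-round test with $\tilde O(R^2/(\epsilon\delta)^2)$ users.

### 5.2 Test with Several Rounds

We now take a larger $\nu$ and use further rounds to count the singular values that lie below the noise in $\hat M$. First we shrink the large ones. Define
$$D_0=(I+\hat M^\top\hat M/\nu^2)^{-1/2},\qquad D=\begin{pmatrix}I&0\\0&D_0\end{pmatrix},\qquad H=\frac1{4\nu}D\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}D .$$
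For $h$ with $\tau_h<3\nu$, let $\ell=\lceil\log_2(4a)\rceil$ and $q=\lceil40\nu/\tau_h\rceil$. Define a polynomial $f$ by
$$f(\sin\theta)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^{2\ell}.$$
Its degree is $J=2\ell(q-1)\le80\ell\nu/\tau_h$. The right side is a convex combination of the functions $\cos2j\theta=(-1)^jT_{2j}(\sin\theta)$, where $T_j$ is the Chebyshev polynomial. Hence $f=\sum_{j\le J}f_jT_j$ with $\sum_j|f_j|=1$.

**Lemma 5.3.** *Suppose $\|\hat M-M\|\le\nu$ and $\tau_h<3\nu$. Then $\|H\|\le1/2$. If $M$ has rank at most $R$, then $\mathrm{tr}f(H)\ge2(a-R)$. If $\sigma_{R+h}(M)\ge\tau_h$, then $\mathrm{tr}f(H)\le2(a-R)-3h/2$.*

*Proof.* The eigenvalues of $H$ are $\pm\sigma_j(MD_0)/(4\nu)$, and $\|MD_0\|\le\|\hat MD_0\|+\nu\le2\nu$. On $[-1,1]$ we have $0\le f\le1=f(0)$. This gives the first two claims.

For the third, $D_0^{-2}\preceq3I+2M^\top M/\nu^2$ implies
$$\sigma_j(MD_0)^2\ge\frac{\sigma_j(M)^2}{3+2\sigma_j(M)^2/\nu^2}.$$
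Thus $\sigma_{R+h}(MD_0)\ge\tau_h/5$, and at least $2(R+h)$ eigenvalues of $H$ have modulus at least $2/q$. At these points $f\le4^{-\ell}$, so $\mathrm{tr}f(H)\le2(a-R-h)+1/2$. ∎

Write $u_x=(Se_x,0)$ and $u'_y=(0,S'e_y)$. These are unit vectors in $\mathbb R^{2a}$. Let $B=C\log(rc)$ for a large constant $C$.

> **Algorithm 2: `LocalTrace`$(h)$**
>
> Draw $v_0\sim\mathrm N(0,I_{2a})$. For $j=0,\dots,J-1$, use one round as follows.
>
> 1. Abort if any of the $r+c$ numbers $|\langle u_x,Dv_j\rangle|$, $|\langle u'_y,Dv_j\rangle|$ exceeds $B$.
> 2. Give each of $n_1=\lceil JB^2/(\nu\alpha_\epsilon)^2\rceil$ new users a uniform index $i\in[2a]$. A user with record $(x,y)$ computes $\omega=u_x\langle u'_y,Dv_j\rangle+u'_y\langle u_x,Dv_j\rangle$ and reports $z=\mathrm{RR}_{B/\sqrt a}(\omega_i)$.
> 3. Let $w_j$ be the average of the vectors $2az\,De_i/(4\nu)$. Set $v_1=w_0$ if $j=0$, and $v_{j+1}=2w_j-v_{j-1}$ otherwise.
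>
> Output $\sum_jf_j\langle v_0,v_j\rangle$.

**Lemma 5.4.** *Fix $S,S',\hat M$ with $\|\hat M-M\|\le\nu\le R^{-1/2}$. Then `LocalTrace` aborts with probability at most $4(r+c)Je^{-B/C}$. When it does not abort, its output coincides with a random variable of mean $\mathrm{tr}f(H)$ and variance at most $6a$.*

*Proof.* Let $\xi_j=w_j-Hv_j$. For the analysis, continue the recursion with $\xi_j=0$ after an abort. The vector $2az\,e_i$ is unbiased for $\omega$. It has norm $2\sqrt aB/\alpha_\epsilon$ and second moment $(2B^2/\alpha_\epsilon^2)I$. So, given the past, $\xi_j$ is centered and has covariance at most $I/(8J)$.

Solving the recursion gives
$$v_j=T_j(H)v_0+U_{j-1}(H)\xi_0+2\sum_{0<i<j}U_{j-1-i}(H)\xi_i ,$$
where $U_j$ is the Chebyshev polynomial of the second kind. Since $\|H\|\le1/2$, we have $\|T_j(H)\|\le1$ and $\|U_j(H)\|\le2/\sqrt3$.

Condition on $v_0$ and fix $u$ with $\|u\|\le1$. Then $\langle u,v_j-T_j(H)v_0\rangle$ is a sum of martingale differences, one per user. Their total conditional variance is at most $1$, and each is bounded by $3\sqrt a\,\nu\le C$. Also, $\langle u,T_j(H)v_0\rangle$ is centered Gaussian with variance at most $1$. Now (F4) and a union bound give the abort probability.

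The output is $v_0^\top f(H)v_0$ plus a remainder. The first term has mean $\mathrm{tr}f(H)$ and variance $2\|f(H)\|_F^2\le4a$. Given $v_0$, the remainder is centered, and its variance is at most $\|v_0\|^2$ because $\sum|f_j|=1$. ∎

> **Algorithm 3: `LocalRank`$(t)$**
>
> 1. Set $\nu=\min\{\delta,\ \tau_a\max(1/3,\ t/(160\ell))\}$ and run `LocalSketch`$(\nu)$. Reject if $\sigma_{R+1}(\hat M)>\nu$.
> 2. In parallel, for every power of two $h\le a$ with $\tau_h<3\nu$, run $K_h=\lceil Ca/h^{3/2}\rceil$ copies of `LocalTrace`$(h)$ and average their outputs.
> 3. Reject if no copy aborts and, for some $h$, the average is below $2(a-R)-h$. Otherwise fail to reject.

**Theorem 5.5.** *For every $t\ge1$, `LocalRank`$(t)$ is $\epsilon$-LDP, has at most $t$ rounds, and succeeds in testing $\mathrm H_0$ against $\mathrm H_1$ with*
$$n\le C\Big(R+\frac{R^2}{t^2}\Big)\frac{\log^5(rc)}{\epsilon^2\delta^2}.$$

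*Proof.* Each user answers once, by randomized response, which gives privacy. Step 2 is empty unless $t>160\ell/3$. In that case $J\le80\ell\nu/\tau_a\le t/2$, so there are at most $t$ rounds.

Assume the events of Lemmas 5.1 and 5.2. Both $J$ and the number of copies are polynomial in $a$, so with probability $0.99$ no copy aborts. By Chebyshev's inequality, the average for $h$ errs by $h/2$ or more with probability at most $24a/(K_hh^2)$. These bounds sum to at most $0.01$. Outside these events, Lemma 5.3 shows that the test does not reject under $\mathrm H_0$. Under $\mathrm H_1$, take $h$ from Lemma 5.1. Step 1 rejects if $\tau_h\ge3\nu$, and Step 3 rejects otherwise.

Step 1 uses $O((R+R^2/t^2)\log^4(rc)/(\epsilon\delta)^2)$ users. One copy of `LocalTrace`$(h)$ uses
$$Jn_1\le C\ell^2B^2/(\epsilon\tau_h)^2\le Ch\log^5(rc)/(\epsilon\delta)^2$$
users, and $\sum_hhK_h\le Ca$. ∎

## 6 Lower Bounds for Local Private Tests

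We prove both lower bounds for the $\ell_1$ alternative, and deduce the Euclidean versions in Section 6.5. Here $o(1)$ refers to $R\to\infty$.

### 6.1 From Matrices to Tables

Let $W$ be an $a\times a$ matrix with $R<a\le2R$. Let $U$ be an independent standard Gaussian $a\times a$ matrix, and let $\mathbf p^0$ be the uniform $2a\times a$ table. We use the tables
$$\mathbf p=\mathbf p^0+\Lambda\begin{pmatrix}UW\\-UW\end{pmatrix},\tag{1}$$
padded with zeros. If $W$ has rank at most $R-1$, then $\mathbf p$ has rank at most $R$. Subtracting the lower half of a matrix from its upper half increases neither its rank nor its $\ell_1$ norm. Hence $\mathrm{dist}_R(\mathbf p)\ge\Lambda\,\mathrm{dist}_R(UW)$. The next lemma is proved in the appendix.

**Lemma 6.1.** *If $\sigma_{R+h_0}(W)\ge\sigma$ and $h_0\ge\sqrt a$, then with probability $1-o(1)$,*
$$\mathrm{dist}_R(UW)\ge\frac{\sigma h_0^3}{Ca\sqrt{\log a}} .$$

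### 6.2 Tests with Any Number of Rounds

**Theorem 6.2.** *Let $R\ge C$, $r,c\ge4R$ and $\gamma\le1/(C\log^4R)$. Every $\epsilon$-LDP test of $\mathrm H_0$ that succeeds against $\mathrm{dist}_R(\mathbf p)\ge\gamma$ has*
$$n\ge\frac{R^3}{C\epsilon^2\gamma^2\log^6R}.$$

*Proof.* The rejection probability $F(\mathbf p)$ is a polynomial in $\mathbf p$. We first show that, for every distribution $\mathbf p$ and every complex table $z$ whose entries sum to zero,
$$|F(\mathbf p+z)|\le\exp(8n\epsilon^2\|z\|_1^2).\tag{2}$$
Let $g_i$ be the likelihood of user $i$'s answers, as a function of her record. Put $\psi_i=\langle g_i,z\rangle/\langle g_i,\mathbf p\rangle$. Then
$$F(\mathbf p+z)=\mathbb E_{\mathbf p}\Big[\mathbf 1_{\text{reject}}\prod_i(1+\psi_i)\Big],\qquad|\psi_i|\le2\epsilon\|z\|_1 .$$
This proves (2) when $\epsilon\|z\|_1\ge1/4$. Otherwise $|1+\psi_i|\le(1+\mathrm{Re}\,\psi_i)e^{2|\psi_i|^2}$. The total probability of all transcripts is a polynomial equal to $1$ on the simplex, and hence on its affine hull. So $\mathbb E_{\mathbf p}\prod_i(1+\mathrm{Re}\,\psi_i)=1$, and (2) follows.

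Let $\ell=2\lceil\log_2R\rceil$, $h_0=\lfloor R/(2\sqrt\ell)\rfloor$ and $a=R+h_0$. Take $W$ diagonal, with independent entries distributed as $\mathrm{Binomial}(\ell,1/2)-\ell/2$. Condition each entry to be even for the null prior, and odd for the alternative prior. These two laws have the same moments of every order below $\ell$, since their difference is a multiple of an $\ell$th finite difference. We also condition each entry of $U$ to have modulus at most $\log R$. This changes the law of $U$ by $o(1)$ in total variation.

Under the null prior each diagonal entry vanishes with probability at least $\ell^{-1/2}$. So $W$ has rank at most $R-1$ with probability $1-o(1)$. Under the alternative prior $\sigma_a(W)\ge1$. With $\Lambda=C\gamma\log^2R/R^2$, Lemma 6.1 gives $\mathrm{dist}_R(\mathbf p)\ge\gamma$ with probability $1-o(1)$. The bound on $\gamma$ makes (1) nonnegative.

Pass from one prior to the other one diagonal entry at a time. Fix all other columns of $UW$, and let $\Phi(x)$ be the rejection probability when the remaining column is $x$. By (2), $|\Phi(x)|\le e^{K\|x\|_1^2}$ on $\mathbb C^a$, where $K=32n\epsilon^2\Lambda^2$.

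By Cauchy's estimate, the homogeneous part $\Phi_j$ of degree $j$ is bounded by $(2eK/j)^{j/2}$ on the $\ell_1$ unit ball. By polarization, the entries of its symmetric tensor are at most $e^j$ times this bound. A column $u$ of $U$ has nonnegative mixed moments, and $\mathbb E(\sum_iu_i)^j\le(aj)^{j/2}$. Therefore
$$|\mathbb E\,\Phi_j(u)|\le(2e^3Ka)^{j/2}.$$

The remaining column is $su$, where $|s|\le\ell/2$, and the terms with $j<\ell$ agree under the two laws of $s$. If $2e^3Ka\ell^2\le1$, each step thus changes the rejection probability by at most $2\sum_{j\ge\ell}2^{-j}\le4/R^2$. The total change is then $o(1)$, and the test fails. Hence $2e^3Ka\ell^2>1$, which is the claim. ∎

### 6.3 Chains of Gaussian Matrices

Let $A_1,\dots,A_k$ be $b\times b$ matrices and let $G$ be an $h\times b$ matrix, all with independent $\mathrm N(0,1/b)$ entries. For a subspace $V\subseteq\mathbb R^b$, let $\mathbb P_V$ be the law of $(A_1,\dots,A_k,X)$, where
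$$X=G(I-P),\qquad P=\text{the orthogonal projection onto }A_k\cdots A_1V .$$
Under the *free law* we instead take $X=G$.

A *$t$-round measurement scheme* chooses, in each round, finitely many pairs $(Q,Y)$, where $Q$ is a matrix and $Y$ names one of $A_1,\dots,A_k,X$. Its choices may depend on its own randomness and on earlier rounds. For each pair it observes $\sqrt b\langle Q,Y\rangle$ plus independent $\mathrm N(0,1)$ noise. It has *budget* $\mathcal B$ if $\sum\|Q\|_F^2\le\mathcal B$ on every run. Its *view* consists of its randomness and its observations.

**Theorem 6.3.** *There is an absolute constant $C_0$ such that the following holds for all large $b$. Let $L=2t+1$ and $\eta=L^{-C_0}$, and let $k$ be a multiple of $L$. Suppose that*
$$\eta b\ge\sqrt b,\qquad h\le\eta b/\log^2b,\qquad L(1+15\log_2b)\le k\le b .$$
*Let $e,e'$ be orthogonal unit vectors. For every $t$-round scheme with budget $\eta b^2$, the views under $\mathbb P_{\mathrm{span}(e)}$ and $\mathbb P_{\mathrm{span}(e')}$ are within $b^{-2}$ in total variation.*

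In this subsection, $x\lesssim y$ means $x\le L^Cy$ with $C$ absolute and independent of $C_0$. Thus any quantity that is $\lesssim\sqrt\eta$ is small once $C_0$ is large. For a random matrix $Y$, write $[Y]_q=(\mathbb E\|Y\|^q)^{1/q}$. The following bound is proved in the appendix.

**Lemma 6.4.** *If $1\le j\le b$ and $1\le q\le2b/j$, then $[A_j\cdots A_1]_q\le8\sqrt j$.*

We work under the free law and reveal $X$ to the scheme at the start. Let $\mathcal F_s$ be the information it holds after round $s$. Given $\mathcal F_s$, the $A_i$ are independent Gaussian matrices. Write $m_i^s$ for their means and $(I-\Pi_i^s)/b$ for their covariance operators.

Here $\Pi_i^s=\mathcal J(I+\mathcal J)^{-1}$, where $\mathcal J=\sum Q\otimes Q$ runs over the measurements made so far on $A_i$. Hence
$$0\preceq\Pi_i^s\prec I,\qquad\mathrm{tr}\,\Pi_i^s\le\eta b^2 .$$
Given $\mathcal F_{s-1}$, the increments $\Delta_i^s=m_i^s-m_i^{s-1}$ are independent centered Gaussians with covariances $(\Pi_i^s-\Pi_i^{s-1})/b$. We abbreviate $m_i=m_i^t$ and $\Pi_i=\Pi_i^t$.

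A scheme can follow a vector forwards and backwards along the chain, through one matrix per round in each direction. This makes a product of $2t$ posterior means large. The next lemma says that it cannot do the same for $2t+1$.

**Lemma 6.5.** *Let $q=\eta b$. Every product $Y$ of at most $L$ consecutive matrices $m_i$ has $[Y]_q\lesssim1$. Every product of exactly $L$ has $[Y]_q\lesssim\sqrt\eta$. Moreover, $\|m_i\|_F$ has $L^q$ norm $\lesssim\sqrt{\eta b}$.*

*Proof.* Fix $s$, and consider a product $Y$ over at most $L$ consecutive indices in which each factor is $m_i^s$ or $m_i^{s-1}$. It is the conditional expectation of the corresponding product of the $A_i$, given $\mathcal F_{s-1}$ and the round-$s$ observations on some of the matrices. Jensen's inequality and Lemma 6.4 give $[Y]_{12q}\lesssim1$.

By (F1), each $\|\Delta_i^s\|_F$ has $L^{12q}$ norm at most $C\sqrt{\eta b}$. Summing over rounds, $\|m_i^s\|_F$ has $L^{12q}$ norm $\lesssim\sqrt{\eta b}$. Consequently, if $Y$ is nonempty, $\|Y\|_F$ has $L^{6q}$ norm $\lesssim\sqrt{\eta b}$.

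Let $Y,Z$ be two nonempty products of this kind that do not involve index $i$. Given $\mathcal F_{s-1}$, they are independent of $\Delta_i^s$, whose covariance is at most $I/b$. Adding an independent Gaussian to raise the covariance to $I/b$ only increases moments of norms. So (F1), (F3) and Hölder's inequality give
$$[Y\Delta_i^sZ]_{3q}\lesssim\sqrt\eta .\tag{3}$$

Now number a window of $L$ consecutive indices as $-t,\dots,t$. For $0\le s\le t$, let $Z_s$ be the ordered product whose $i$th factor is $m_i^s$ if $|i|\le s$, and $A_i$ otherwise. We want to bound $Z_t$. We know that $Z_0=0$, because $m_0^0=0$.

In $Z_s$, replace $m_i^s$ by $m_i^{s-1}$ for each $|i|<s$, one index at a time. Each replacement changes the product by $B_1Y\Delta_i^sZB_2$. Here $B_1$ and $B_2$ are possibly empty products of the $A_j$. The products $Y$ and $Z$ are nonempty, since they contain the factors at $s$ and $-s$. By (3), Lemma 6.4 and Hölder's inequality, each change has $[\cdot]_q\lesssim\sqrt\eta$.

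By conditional independence, the product obtained after these replacements is
$$\mathbb E\big[Z_{s-1}\mid\mathcal F_s,\ (A_i)_{|i|>s}\big].$$
Jensen's inequality now gives $[Z_s]_q-[Z_{s-1}]_q\lesssim\sqrt\eta$. Sum over $s$. ∎

*Proof of Theorem 6.3.*

**Step 1: reduction to a coupling.** Define
$$v_0=e,\qquad w_i=A_iv_{i-1},\qquad\beta_i=\|w_i\|,\qquad v_i=w_i/\beta_i ,$$
and define primed versions starting from $e'$. Under $\mathbb P_{\mathrm{span}(e)}$ we have $X=G(I-v_kv_k^\top)$. Add $\zeta Gv_kv_k^\top$ to $X$, where $\zeta=b^{-4}$. By the chain rule, the relative entropy between the old and new views is at most $\frac12b^3\zeta^2\,\mathbb E\|Gv_k\|^2\le b^{-5}$. Make the same change for $e'$.

The modified law has the following density with respect to the free law:
$$\lambda(v_k)=\zeta^{-h}\exp\Big(-\tfrac b2(\zeta^{-2}-1)\|Xv_k\|^2\Big).$$
The density of the view, with $X$ revealed, is therefore $\mathbb E[\lambda(v_k)\mid\mathcal F_t]$. It suffices to couple the two chains under the free law, conditionally on $\mathcal F_t$, so that $\mathbb E|\lambda(v_k)-\lambda(v_k')|\le b^{-3}$.

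**Step 2: the coupling.** Condition on $\mathcal F_t$. For the first $L$ steps, let the two chains use the same matrices. For $i\ge L$, draw $A=m_{i+1}+\tilde A$ from the posterior of $A_{i+1}$. Put
$$u=\frac{v_i+v_i'}2,\qquad d=\frac{v_i-v_i'}2,\qquad\theta=\mathbb E[\tilde Ad\mid\tilde Au],\qquad\xi=\tilde Ad-\theta .$$
The vector $\xi$ is symmetric and independent of $\tilde Au$, so its sign can be reversed. Hence
$$w_{i+1}=m_{i+1}v_i+\tilde Au+\theta+\xi,\qquad w'_{i+1}=m_{i+1}v_i'+\tilde Au-\theta+\xi$$
have the conditional laws of $Av_i$ and $Av_i'$. Writing $z_i=w_i-w_i'$, we get
$$z_{i+1}=m_{i+1}(v_i-v_i')+2\theta .\tag{4}$$

To bound $\theta$, define a symmetric matrix $\Gamma_i$ by
$$x^\top\Gamma_ix=\frac1b\sum_{j=1}^b\big\langle e_jx^\top,\ \Pi_i(e_jx^\top)\big\rangle .$$
Then $0\preceq\Gamma_i\preceq I$ and $\mathrm{tr}\,\Gamma_i\le\eta b$. If $u$ or $d$ is zero, so is $\theta$. Otherwise their normalizations $\hat u,\hat d$ are orthogonal. Compress $\Pi_{i+1}$ to the matrices of the form $x\hat u^\top+y\hat d^\top$, and call the resulting blocks $\Pi_{uu},\Pi_{ud},\Pi_{du},\Pi_{dd}$.

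The compression lies between $0$ and $I$, so it dominates its own square. This gives $\Pi_{ud}\Pi_{du}\preceq\Pi_{uu}(I-\Pi_{uu})$. The covariance of $\tilde A\hat u$ is $(I-\Pi_{uu})/b$, and its cross-covariance with $\tilde A\hat d$ is $-\Pi_{ud}/b$. Therefore
$$\mathbb E\|\theta\|^2=\frac{\|d\|^2}b\,\mathrm{tr}\big(\Pi_{du}(I-\Pi_{uu})^{-1}\Pi_{ud}\big)\le\frac{\|d\|^2}b\,\mathrm{tr}\,\Pi_{uu}=\|d\|^2\,\|\Gamma_{i+1}^{1/2}\hat u\|^2 .$$
The covariance of $\theta$ is at most $\|d\|^2I/b$. By (F1), except with probability $e^{-\eta b}$,
$$\|\theta\|\le\|d\|\big(\|\Gamma_{i+1}^{1/2}\hat u\|+\sqrt{2\eta}\big).\tag{5}$$

**Step 3: both chains avoid the well-measured directions.** In the rest of the proof we discard at most $Cb^2$ events, each of probability at most $2e^{-\eta b}$. Outside them we have (5) at every step, together with the following.

- The bounds of Lemma 6.5 hold pointwise for all windows, by Markov's inequality.
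- All $\beta_i$ and $\beta_i'$ lie within $3\sqrt\eta$ of $1$, and $\|X\|\le3$. This follows from (F2), since each chain has its unconditional free law. In particular, a product of at most $L$ of the $\beta_i$ lies in $[1/2,2]$.
- $|\langle v_L,v_L'\rangle|\le1/2$. By (F2), each of the first $L$ matrices is a $(1\pm3\sqrt\eta)$-isometry on the span of the two incoming vectors.

We claim that, for $L\le i<k$ and $F\in\{m_{i+1},\Gamma_{i+1}^{1/2}\}$,
$$\|Fv_i\|+\|Fv_i'\|\lesssim\sqrt\eta .\tag{6}$$
Both choices of $F$ satisfy $\|F\|\lesssim1$ and $\|F\|_F\lesssim\sqrt{\eta b}$. Write $\beta_jv_j=m_jv_{j-1}+g_j$. Given $\mathcal F_t$ and the earlier steps, $g_j$ is centered Gaussian with covariance at most $I/b$. Expanding the last $L$ steps gives
$$\|Fv_i\|\le2\|F\|\,\|m_i\cdots m_{i-L+1}\|+2\sum_{j=i-L+1}^i\|Fm_i\cdots m_{j+1}g_j\| .$$
The first term is $\lesssim\sqrt\eta$ by Lemma 6.5. The matrix multiplying $g_j$ is $\mathcal F_t$-measurable. It has operator norm $\lesssim1$ and Frobenius norm $\lesssim\sqrt{\eta b}$. By (F1), each summand is $\lesssim\sqrt\eta$ except with probability $e^{-\eta b}$. The same argument applies to $v_i'$, which proves (6).

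**Step 4: contraction.** At step $L$ we have $\|u\|\ge1/2$. If this holds at step $i$, then (4), (5) and (6) give
$$\|\theta\|\lesssim\sqrt\eta\,\|d\|,\qquad\|z_{i+1}\|\lesssim\sqrt\eta .$$
Since $\|v_{i+1}-v'_{i+1}\|\le4\|z_{i+1}\|$, it also holds at step $i+1$. So these bounds hold for all $i\ge L$.

Next, use the identity
$$v_i-v_i'=\frac{z_i}{\beta_i}+\frac{\beta_i'-\beta_i}{\beta_i}\,v_i',\qquad|\beta_i'-\beta_i|\le\|z_i\| .$$
Substituting it in (4) and using (6), we obtain
$$z_{i+1}=\beta_i^{-1}m_{i+1}z_i+y_{i+1},\qquad\|y_{i+1}\|\lesssim\sqrt\eta\,\|z_i\| .$$
Let $\mu=\max_{0\le j\le L}\|z_{i+j}\|$. Iterating this recursion gives $\mu\lesssim\|z_i\|+\sqrt\eta\,\mu$, and hence $\mu\lesssim\|z_i\|$. After exactly $L$ iterations, the leading term contains a product of $L$ posterior means. Thus $\|z_{i+L}\|\lesssim\sqrt\eta\,\|z_i\|$, which for large $C_0$ gives $\|z_{i+L}\|\le\|z_i\|/2$. By the choice of $k$,
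$$\|v_k-v_k'\|\le12\,b^{-15}.$$

Outside the discarded events, it follows that
$$|\log\lambda(v_k)-\log\lambda(v_k')|\le9b^9\|v_k-v_k'\|\le Cb^{-6}.$$
Both densities have mean $1$ and are at most $b^{4h}$. Therefore
$$\mathbb E|\lambda(v_k)-\lambda(v_k')|\le Cb^{-6}+Cb^{4h+2}e^{-\eta b}\le b^{-3}.\qquad∎$$

### 6.4 Tests with a Bounded Number of Rounds

We first replace users by noisy linear queries without adding rounds. Simulating local randomizers by linear queries goes back to Kasiviswanathan et al. (2011). The version below is proved in the appendix.

**Lemma 6.6.** *Fix a distribution $\mathbf p^0$, a number $\varsigma>0$, and a $t$-round $\epsilon$-LDP protocol with $n$ users. There is a $t$-round algorithm with the following properties.*

- *It makes at most $200tn$ queries $\psi$, each with $\|\psi\|_\infty\le8\epsilon$, and receives the answers $\langle\psi,z\rangle+\mathrm N(0,\varsigma^2)$.*
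- *Whenever $\mathbf p^0+z$ is a distribution and $\|z\|_1\le0.01$, the total variation distance between its output and the protocol's transcript under $\mathbf p^0+z$ is at most*
$$0.01+C\sqrt{tn}\,\epsilon\|z\|_1\,e^{-1/(8\varsigma^2)}.$$

**Theorem 6.7.** *There is an absolute constant $C$ such that the following holds. Let $R\ge C$, $r,c\ge4R$, $t\ge1$ and $\gamma\le(t\log R)^{-C}$. Every $t$-round $\epsilon$-LDP test of $\mathrm H_0$ that succeeds against $\mathrm{dist}_R(\mathbf p)\ge\gamma$ has*
$$n\ge\frac{R^4}{(t\log R)^C\,\epsilon^2\gamma^2}.$$

*Proof.* Write $\kappa$ for a factor of the form $(t\log R)^{O(1)}$, whose absolute exponent may change between occurrences. We may assume $(t\log R)^{C_2}\le R$ for a large constant $C_2$. Otherwise the claim follows from Theorem 6.2 once $C\ge C_2+7$.

Take $L$ and $\eta$ as in Theorem 6.3, and set
$$k=L\lceil1+15\log_2R\rceil,\qquad b=\Big\lfloor\frac{R-1}k\Big\rfloor,\qquad h=\Big\lfloor\frac{\eta b}{(k\log R)^2}\Big\rfloor .$$
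Then $h\ge R/\kappa\ge R^{2/3}$.

**The two priors.** Let $E$ consist of the first $h$ columns of $I_b$, and let $E'$ consist of the next $h$. The null prior is $\mathbb P_{\mathrm{span}E}$ and the alternative prior is $\mathbb P_{\mathrm{span}E'}$. For $x_0\in\mathbb R^h$ and $x_1,\dots,x_k\in\mathbb R^b$, define
$$W_0(x_1,\dots,x_k,x_0)=(x_1-A_1Ex_0,\ x_2-A_2x_1,\ \dots,\ x_k-A_kx_{k-1},\ Xx_k).$$
Let $W=W_0\oplus I_{R-1-kb}$, which has size $a=R-1+h$.

Write $W_0=\begin{pmatrix}T&-Y\\Z&0\end{pmatrix}$, where $T$ is block bidiagonal with identity blocks on its diagonal. Then
$$W_0=\begin{pmatrix}I&0\\ZT^{-1}&I\end{pmatrix}\begin{pmatrix}T&0\\0&XA_k\cdots A_1E\end{pmatrix}\begin{pmatrix}I&-T^{-1}Y\\0&I\end{pmatrix}.\tag{7}$$
Under the null prior $XA_k\cdots A_1E=0$, so $W$ has rank $R-1$.

The following statements hold with probability $1-o(1)$. Under both priors $\|W\|\le C$, so all entries of $UW$ have modulus at most $\log R$. The nonzero blocks of $T^{-1}$ are products of consecutive $A_i$, so $\|T^{-1}\|\le Ck^{3/2}$ by Lemma 6.4.

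Applying (F2) to successive images of $\mathrm{span}[E,E']$ gives
$$\sigma_{2h}(A_k\cdots A_1[E,E'])\ge(1-3\sqrt{h/b})^k\ge1/2 .$$
Under the alternative prior, it follows that all singular values of $(I-P)A_k\cdots A_1E$ are at least $1/2$. This matrix is independent of $G$. Applying (F2) to $G$ on a subspace of dimension $\lfloor h/2\rfloor$ of its range yields
$$\sigma_{\lfloor h/2\rfloor}(XA_k\cdots A_1E)\ge\tfrac1{10}\sqrt{h/b}.$$
By (7), $\sigma_{R+h_0}(W)\ge1/\kappa$ for $h_0=\lfloor h/2\rfloor-1$. Lemma 6.1 now gives $\mathrm{dist}_R(UW)\ge R^2/\kappa$.

We can thus choose $\Lambda=\gamma\kappa/R^2$ in (1) so that the alternative tables have $\mathrm{dist}_R(\mathbf p)\ge\gamma$. If $C$ is large, then under both priors $\mathbf p$ is a distribution and $\|\mathbf p-\mathbf p^0\|_1\le\gamma\kappa\le0.01$.

**From a test to a measurement scheme.** Suppose a test violates the claimed bound. Apply Lemma 6.6 with $\varsigma=1/\log R$. The simulation error is $0.01+o(1)$, since $\sqrt{tn}\,\epsilon\gamma\kappa$ is at most polynomial in $R$.

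Give $U$ to the simulator, and let it stop if $\|U\|>3\sqrt a$, which has probability $o(1)$. Each query then has the form $\langle Q,W\rangle+\mathrm N(0,\varsigma^2)$ with $\|Q\|_F\le C\epsilon\Lambda a^{3/2}$. Up to a known constant, its answer is the sum of one measurement on each of $A_1,\dots,A_k,X$, each with noise variance $\varsigma^2/(k+1)$. Rescaling these to unit noise, we obtain a $t$-round scheme with budget at most
$$\frac{C\,tn\,k\,\epsilon^2\Lambda^2a^3}{b\,\varsigma^2}\le\frac{\kappa\,n\epsilon^2\gamma^2}{R^2}\le\frac{\eta b^2}4 ,$$
provided the constant in the theorem is large enough. If the test succeeds, this scheme distinguishes the two priors with advantage at least $0.78-o(1)$.

**Changing one starting vector at a time.** Pass from $\mathrm{span}E$ to $\mathrm{span}E'$ by replacing one basis vector at a time. Two consecutive subspaces have the form $V_0\oplus\mathrm{span}(e)$ and $V_0\oplus\mathrm{span}(e')$, where $e,e'$ are orthonormal vectors in $V_0^\perp$.

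Put $V_i=A_i\cdots A_1V_0$. For every $i$, condition on the restriction of $A_i$ to $V_{i-1}$, and on the block of $A_i$ that maps $V_{i-1}^\perp$ to $V_i$. These data have the same law under the two distributions. In orthonormal bases determined by them, the remaining blocks $\bar A_i:V_{i-1}^\perp\to V_i^\perp$ are independent. They have independent $\mathrm N(0,1/b)$ entries and size $b'=b-h+1\ge b/2$.

The matrix $X$ vanishes on $V_k$. On $V_k^\perp$ it is an independent Gaussian matrix composed with the projection away from $\bar A_k\cdots\bar A_1e$ in one case, and away from $\bar A_k\cdots\bar A_1e'$ in the other.

After multiplying these blocks by $\sqrt{b/b'}$, we are in the setting of Theorem 6.3 in dimension $b'$. Restricting a query to a block does not increase its Frobenius norm, so the budget is at most $\eta b'^2$. Each replacement therefore changes the view by at most $4/b^2$ in total variation. The total change is at most $4h/b^2=o(1)$, a contradiction. ∎

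### 6.5 Comparison of Sample Sizes

Let $n^*_t$ be the least number of users with which a $t$-round $\epsilon$-LDP test succeeds in testing $\mathrm H_0$ against $\mathrm H_1$.

**Corollary 6.8.** *Let $R\ge C$, $r,c\ge4R$ and $\delta\le R^{-1}(\log R)^{-C}$. For every $t\ge1$,*
$$\frac R{C\log^6R}\le\epsilon^2\delta^2\,n^*_t\le C\Big(R+\frac{R^2}{t^2}\Big)\log^5(rc).$$
*If also $\delta\le R^{-1}(t\log R)^{-C}$, then $\epsilon^2\delta^2\,n_t^*\ge R^2/(t\log R)^C$.*

*Proof.* The tables in both lower bounds are supported on a $4R\times4R$ subtable, where $\mathrm{res}_R\ge\mathrm{dist}_R/(4R)$. Take $\gamma=4R\delta$ in their proofs. The upper bound is Theorem 5.5. ∎

The bound for $t=1$ applies to every test statistic computed from Laplace noise addition, the exponential mechanism or bit flipping, the three pure-privacy randomizers of Gaboardi and Rogers. Under the assumptions of the corollary, all such tests are suboptimal by a factor $\tilde\Omega(R)$.

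For the $\ell_1$ alternative, take $r=c=d$ large, $R=\lfloor d/4\rfloor$ and $\gamma\le1/d$. Theorem 5.5 with $\delta=\gamma/d$, together with Theorems 6.2 and 6.7, gives the following for an absolute constant $c_0>0$.

| Number of rounds | Optimal value of $n\epsilon^2\gamma^2$ |
|---|---|
| At most a fixed power of $\log d$ | $\tilde\Theta(d^4)$ |
| At most $d^{c_0}$ | at least $d^{7/2}$ |
| At least $\sqrt d$ | $\tilde\Theta(d^3)$ |

For comparison, estimating all $d^2$ cells to $\ell_1$ error $\gamma$ takes $\Theta(d^4/(\epsilon\gamma)^2)$ users (Duchi et al., 2018).

## 7 Conclusion

For $\epsilon\le1$, small separations, and tables with at least $4R$ rows and columns, we have determined the locally private sample size for testing rank at most $R$ up to logarithms in two cases. With polylogarithmically many rounds it grows like $R^2$, and with unrestricted interaction it grows like $R$. Reaching the second rate takes polynomially many rounds. For these null hypotheses, no choice of statistic can make up for fixing the randomizers in advance.

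The exact dependence on $t$ remains open, and our upper bound suggests $R+R^2/t^2$. The $\ell_1$ rates when $R$ is much smaller than $r$ and $c$ are also open. Finally, `LocalRank` controls the Type I error for the latent class model with $R$ classes, but it does not detect a table of rank $R$ that has no such representation.

## A Omitted Proofs

*Proof of Lemma 6.1.* Fix a matrix $E_0$, and put $N=R+\lceil h_0/2\rceil$. Restrict $UW-E_0$ to the top $N$ right singular vectors of $W$. This gives
$$\mathrm{res}_R(UW-E_0)\ge\sigma\,\mathrm{res}_R(Y),$$
where $Y$ is a standard Gaussian $a\times N$ matrix plus a fixed matrix.

The sum $\sum_j\sigma_j(Y)^{-2}$ equals the sum of the inverse squared distances from each column of $Y$ to the span of the others. Each squared distance stochastically dominates $\chi^2_{a-N+1}$. Hence
$$\mathbb E\sum_j\sigma_j(Y)^{-2}\le\frac N{a-N-1}\le\frac{3a}{h_0}.$$
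By the Markov and Cauchy–Schwarz inequalities, the median of $\mathrm{res}_R(Y)$ is at least $\rho=\sqrt{h_0^3/(24a)}$. The function $\mathrm{res}_R$ is 1-Lipschitz, so (F1) gives
$$\Pr[\mathrm{res}_R(UW-E_0)\le\sigma\rho/2]\le e^{-\rho^2/8}.$$

We now use Maurey's covering argument. Let $j=\lfloor\rho^2/(16\log(2a^2+1))\rfloor$ and $\gamma_0=\sigma\rho\sqrt j/2$. A matrix $E$ with $\|E\|_1\le\gamma_0$ is the mean of a random matrix that is either zero or has a single nonzero entry, equal to $\pm\gamma_0$. An average of $j$ independent copies has mean squared Frobenius distance at most $\gamma_0^2/j$ from $E$. So $E$ is within $\sigma\rho/2$ of one of at most $(2a^2+1)^j$ fixed matrices $E_0$.

By a union bound, except with probability $e^{-\rho^2/16}=o(1)$, no such $E$ makes the rank of $UW-E$ at most $R$. ∎

*Proof of Lemma 6.4.* Put $Y=A_j\cdots A_1$ and $u=\lceil b/j\rceil$. For a fixed unit vector $x$, $\|Yx\|^2$ is a product of $j$ independent $\chi^2_b/b$ variables. Thus
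$$\mathbb E\|Yx\|^{2u}=\prod_{i=0}^{u-1}(1+2i/b)^j\le e^{ju^2/b}\le e^{2u}.$$
For $x$ uniform on the sphere and $Y$ fixed,
$$\mathbb E_x\|Yx\|^{2u}\ge\|Y\|^{2u}\prod_{i=0}^{u-1}\frac{2i+1}{b+2i}\ge\|Y\|^{2u}\Big(\frac u{3eb}\Big)^u .$$
Together these give $[Y]_{2u}^2\le3e^3j\le64j$. ∎

*Proof of Lemma 6.6.* Suppose first that, for any $\psi$ with $\|\psi\|_\infty\le8\epsilon$, we can request an independent random sign with mean $\langle\psi,z\rangle$.

Given a partial transcript, the records are independent. Consider one user. Let $g(x)$ be the likelihood of her earlier answers, and let $g_y(x)$ be the likelihood after a further answer $y$. Let $\mu$ be the conditional law of her next answer under $\mathbf p^0$. Its conditional law under $\mathbf p^0+z$ has the following density with respect to $\mu$:
$$\rho_y=\frac{1+\langle\phi_y,z\rangle}{1+\langle\phi,z\rangle},\qquad\phi_y=\frac{g_y}{\langle g_y,\mathbf p^0\rangle}-1,\qquad\phi=\frac g{\langle g,\mathbf p^0\rangle}-1 .$$
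By privacy, $\phi$ and $\phi_y$ are bounded by $2\epsilon$.

We use a geometric-series Bernoulli factory. Draw $y,y'$ independently from $\mu$, and draw $j\ge0$ with probability $2^{-j-1}$. Request one sign with $\psi=2(\phi_y-\phi_{y'})$ and $j$ signs with $\psi=-2\phi$. Given $y$ and $y'$, their product has mean
$$\langle\phi_y-\phi_{y'},z\rangle\sum_{j\ge0}(-\langle\phi,z\rangle)^j=\rho_y-\rho_{y'} .$$
Output $y$ if the product is $+1$, and $y'$ otherwise. Since $\int\rho\,d\mu=1$, the output has density $\rho$ with respect to $\mu$.

All the requests for a round can be made at once. The expected total number of requests is at most $2tn$, so stopping after $200tn$ costs at most $0.01$ in total variation.

It remains to produce the signs. Let $m=\langle\psi,z\rangle$, so that $|m|\le0.08$. Given the answer $m+\mathrm N(0,\varsigma^2)$, clip it to $[-1,1]$ and draw a sign with that mean. The resulting mean $m'$ is an odd function of $m$. For $|m|\le1/2$, its derivative lies between $1-2e^{-1/(8\varsigma^2)}$ and $1$. Hence
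$$|m'-m|\le2|m|e^{-1/(8\varsigma^2)}\le16\epsilon\|z\|_1e^{-1/(8\varsigma^2)} .$$
The relative entropy between the two signs is at most $2(m-m')^2$. The chain rule and Pinsker's inequality complete the proof. ∎
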